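\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{thmtools}
\usepackage{thm-restate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Med}{\mathcal{M}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fb}{\mathsf{b}}
\newcommand{\fc}{\mathsf{c}}

\title{When Can Nash Equilibria of Large Games Be Selected Privately?\\ An Analysis of Mediators as Reference-Dependent Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

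\begin{document}

\maketitle

\begin{abstract}
A game is large if no player has much influence on the payoff of any other. Approximate correlated equilibria of large games can be selected under joint differential privacy, but whether the same is true of Nash equilibria, even with unlimited computation, has been open since the work of Rogers and Roth and of Cummings, Kearns, Roth, and Wu. In this paper, we answer the question. First, adapting a recent comparison of regularized equilibria from probabilistic voting theory, we show that sampling from a reference-dependent equilibrium is private once the regularization exceeds the game's \textit{defect} $\kappa$, a measure of its failure to be monotone. With $n$ players of influence $1/n$, this gives error $O(\kappa)+\widetilde O(n^{-1/2})$, whatever the set of types. Second, we show that error $\Omega(\kappa)$ is unavoidable for private or approximately truthful selection. Thus, largeness alone does not suffice, and privacy separates Nash from correlated equilibria. Third, we show that the obstruction requires very many types: for any fixed finite set of types, every large game admits private selection with error $\widetilde O(n^{-1/2})$ and hence an asymptotically truthful mediator.
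\end{abstract}

\section{Introduction}

Players who do not know one another's payoffs may be unable to coordinate on an equilibrium. A \textit{mediator} can help by collecting reports of their types and suggesting an action to each. But the suggestions may disclose the reports, and a player may lie in order to steer the mediator toward a different equilibrium. \citet{kearns2014} addressed these problems with \textit{joint differential privacy}, a variant of differential privacy \citep{dwork2006} under which one player's report has little effect on the suggestions made to everyone else. They showed that in every \textit{large} game with a bounded number of actions, an approximate correlated equilibrium can be selected in this way, with error tending to zero as the number of players grows.

A private correlated equilibrium gives good incentives if the mediator can verify reports. \citet{rogers2014} showed that a private \textit{Nash} equilibrium does so without verification, and they found such equilibria in large congestion games. \citet{cummings2015} found them in large aggregative games. These papers leave open whether approximate Nash equilibria can be selected privately in arbitrary large games, a question that Cummings et al.\ pose even for computationally unbounded algorithms. To our knowledge, there has been neither a general algorithm nor a lower bound that distinguishes Nash from correlated equilibria. (For polymatrix games in a different, distributed model of privacy, see \citealt{liu2025}.)

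In this paper, we approach the question through a result in voting theory. \citet{holliday2026} regard a KL-regularized equilibrium as a \textit{reference-dependent} voting rule and ask how it responds when one voter changes a ballot. They prove that the response is monotone as soon as the regularization passes a threshold, which does not depend on the number of candidates. Their proof compares the old and new fixed-point equations using logarithmic means, cancels the interaction terms by skew-symmetry, bounds an aggregate quantity by Cauchy's inequality, and then inserts that bound into the equation for each coordinate. Privacy calls for the same two kinds of control, one aggregate and one coordinatewise. We carry the argument over to $n$-player games, where the interaction terms no longer cancel but are bounded by a quantity that we call the \textit{defect}. The result is a private mediator whose error is governed by the defect (Theorem~\ref{Upper}).

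We then show that the defect is not an artifact of this method: no private mediator does better by more than a constant factor (Theorem~\ref{Lower}). In particular, if only largeness is assumed, then the answer to the open question is negative. On the other hand, if the set of types is not extremely large, then the answer is positive for every large game (Theorem~\ref{Few}). These two results need further tools, which we credit as they arise.

Appendix~\ref{Proofs} contains the proofs.

\section{Formal framework}

Fix a set $[n]$ of \textit{players}, a set $A$ of $k\geq 2$ \textit{actions}, and a set $T$ of \textit{types}. A \textit{type profile} is an element $t\in T^n$. We write $\Delta(A)$ for the set of lotteries on $A$, $\|\cdot\|$ for the $\ell_1$ norm, and $z_+$ for $\max(z,0)$. The notation $\widetilde O$ hides powers of $\log n$.

\subsection{Large games}

\begin{definition}
A \textit{game} is a family of functions $u_i:T\times A^n\to[0,1]$ for $i\in[n]$, where $u_i(\theta,a)$ is the payoff at $a$ of player $i$ when her type is $\theta$. The game is \textit{$\gamma$-large} if changing the action of a single player $j\neq i$ never changes $u_i(\theta,a)$ by more than $\gamma$.
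\end{definition}

The standard case is $\gamma=1/n$. For $p\in\Delta(A)^n$, let $v_i(\theta,p)\in[0,1]^A$ be the vector whose entry $v_i(\theta,p)(b)$ is the expected payoff of action $b$ when the other players independently follow $p$. Changing one player at a time shows that in a $\gamma$-large game,
\begin{equation}\label{lip}
|v_i(\theta,p)(b)-v_i(\theta,q)(b)|\leq\frac{\gamma}{2}\sum_{j\neq i}\|p_j-q_j\|.
\end{equation}

\begin{definition}
The \textit{defect} of a game is the least $\kappa\geq0$ such that for all $t\in T^n$ and $p,q\in\Delta(A)^n$,
\[\sum_{i\in[n]}\big\langle p_i-q_i,\;v_i(t_i,p)-v_i(t_i,q)\big\rangle\leq\kappa\sum_{i\in[n]}\|p_i-q_i\|^2.\]
\end{definition}

The games of defect $0$ are the \textit{monotone} games (cf.~\citealt{rosen1965}), and the defect is an $\ell_1$ version of the hypomonotonicity constant used in the study of learning dynamics (see, e.g., \citealt{gao2021}). By \eqref{lip} and Cauchy's inequality, every $\gamma$-large game has defect at most $\gamma n/2$. It can be far smaller.

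\begin{example}
Suppose $u_i(\theta,a)=r_i(\theta,a_i)+\frac\gamma2\sum_{j\neq i}M(a_i,a_j)$, where the $r_i$ are arbitrary, $M$ has entries in $[-1,1]$, and $z^\top Mz\leq0$ whenever the entries of $z$ sum to zero. For instance, $M$ may be skew-symmetric, as when the players meet in pairwise contests, or $-M(b,b')$ may be the total weight of the resources shared by $b$ and $b'$, as in a congestion game with affine costs. With $z_i=p_i-q_i$ and $z=\sum_iz_i$, the sum in the definition of the defect is $\frac\gamma2(z^\top Mz-\sum_iz_i^\top Mz_i)$. Hence the defect is at most $\gamma/2$.
\end{example}

\subsection{Mediators}

A \textit{mediator} for a game is a function $\Med$ assigning to each $t\in T^n$ a lottery on $A^n$. The mediator draws $a\sim\Med(t)$ and tells each player $i$ only $a_i$. The \textit{regret} of $i$ at $a$ is
\[\reg_i(t,a):=\max_{b\in A}u_i(t_i,b,a_{-i})-u_i(t_i,a).\]

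\begin{definition}
In the following conditions, $i$ ranges over all players and $t,t'$ over all type profiles that agree outside of $i$.
\begin{enumerate}
\item $\Med$ has \textit{Nash error at most $\alpha$} if $\E_{a\sim\Med(t)}[\reg_i(t,a)]\leq\alpha$.
\item $\Med$ is \textit{$(\varepsilon,\delta)$-jointly private} if for every $Y\subseteq A^{n-1}$,
\[\Pr_{a\sim\Med(t)}[a_{-i}\in Y]\leq e^\varepsilon\Pr_{a\sim\Med(t')}[a_{-i}\in Y]+\delta.\]
\item $\Med$ is \textit{$\eta$-truthful} if for every $f:A\to A$,
\[\E_{a\sim\Med(t')}[u_i(t_i,f(a_i),a_{-i})]\leq\E_{a\sim\Med(t)}[u_i(t_i,a)]+\eta.\]
\end{enumerate}
\end{definition}

In the first condition, the maximum over $b$ is inside the expectation; this is what distinguishes it from correlated equilibrium. A mediator that returns an $\alpha$-approximate pure Nash equilibrium with probability $1-\beta$ has Nash error at most $\alpha+\beta$. Our upper bounds also hold in this high-probability form, while our lower bound needs only the form in expectation. The third condition says that reporting truthfully and obeying is an approximate ex post equilibrium, which is what is asked of a \textit{weak mediator} in \citealt{cummings2015}. A player who declines to report can be assigned a fixed default type.

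\begin{restatable}[\citealt{rogers2014}, restated]{proposition}{Truthful}\label{TruthfulProp}
If $\Med$ is $(\varepsilon,\delta)$-jointly private with $\varepsilon\leq1$ and has Nash error at most $\alpha$, then $\Med$ is $(\alpha+2\varepsilon+\delta)$-truthful.
\end{restatable}

\subsection{Reference-dependent equilibria}

Let $\rho_1,\dots,\rho_n\in\Delta(A)$ be \textit{reference lotteries} with full support, and let $\tau>0$. A \textit{reference-dependent equilibrium} for $t$ is a $p\in\Delta(A)^n$ such that for all $i\in[n]$ and $b\in A$,
\begin{equation}\label{fixed}
p_i(b)=\frac{\rho_i(b)\exp(v_i(t_i,p)(b)/\tau)}{\sum_{b'\in A}\rho_i(b')\exp(v_i(t_i,p)(b')/\tau)}.
\end{equation}
One exists by Brouwer's theorem. For uniform references, this is the logit equilibrium of \citet{mckelvey1995}. It is also the $n$-player form of the fixed-point equation in \citealt{holliday2026}.

\begin{definition}
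Given $t$, the mediator $\mathrm{RE}_\tau$ takes a solution $p$ of \eqref{fixed} and draws the suggestions $a_i\sim p_i$ independently.
\end{definition}

\section{Analysis of private selection}

\subsection{Regularization}

We begin with the mediator $\mathrm{RE}_\tau$. It adds no noise apart from the draw of the suggestions.

\begin{restatable}{theorem}{UpperThm}\label{Upper}
Consider a $\gamma$-large game with defect at most $\kappa$ and any set of types. Let $0<\varepsilon\leq1$ and $1\leq\log(1/\delta)\leq n/2$. If
\[\tau\geq\kappa+\frac{4\gamma\sqrt{n\log(1/\delta)}}{\varepsilon},\]
then $\mathrm{RE}_\tau$ is $(\varepsilon,\delta)$-jointly private. With uniform references, its Nash error is at most $\tau\log k+\gamma\sqrt{n\log k}$, and for each $\beta\in(0,1)$, with probability at least $1-\beta$ every player has regret at most $\tau\log(2nk/\beta)+\gamma\sqrt{2n\log(4nk/\beta)}$.
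\end{restatable}

\begin{remark}
A draw from a softmax distribution is private when its scores are insensitive to the data \citep{mcsherry2007}, a fact applied to zero-sum games by \citet{hsu2013}. The difficulty here is that the scores in \eqref{fixed} depend on the equilibrium itself. A change of one report moves the other players' lotteries, which move the scores again, and so on. When $\gamma n/\tau$ is large, bounding these effects one after another gives a divergent series. Comparing the two fixed points directly shows that the feedback is harmless as long as $\tau$ is sufficiently far above $\kappa$.
\end{remark}

\subsection{Impossibility}

One might hope to remove the term $\kappa$ by selecting among equilibria more cleverly. For correlated equilibria, there is indeed no such term: \citet{kearns2014} obtain error $\widetilde O(\gamma\sqrt n)$ for fixed $k$ and $\varepsilon$ and polynomially small $\delta$, with no restriction on the types. For Nash equilibria, the term cannot be removed.

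\begin{restatable}{theorem}{LowerThm}\label{Lower}
There is an absolute constant $c>0$ such that for all sufficiently large $n$, all $\gamma>0$, and all $0<\kappa\leq\min(1,\gamma n)$, there is a $\gamma$-large game with $256$ actions, finitely many types, and defect at most $\kappa$ in which a mediator with Nash error at most $c\kappa$ can be neither $(1,c)$-jointly private nor $c\kappa$-truthful.
\end{restatable}

\begin{remark}
The game can be described roughly as follows. An exponentially long path is divided into pieces, and each of a group of players knows a random fraction of the pieces. Every approximate equilibrium points either to the end of the path or to a piece that unusually few players know. So many pieces are known to nobody that the end cannot be identified from the reports. Hence the mediator must point to a piece that is poorly known in the sample of reports it received, although a fresh player would know that piece with the usual probability. This is a form of overfitting, which privacy prohibits (cf.~\citealt{dwork2015}). The encoding of paths by fixed-point problems goes back to \citet{hirsch1989}, and we take the use of error-correcting codes in such encodings from \citet{rubinstein2016}; see \citealt{goldberg2021} for query lower bounds in large games. Those results limit the mediator's computation or queries, whereas our mediator sees the entire input and has unlimited time.
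\end{remark}

Since actions can be duplicated, Theorems~\ref{Upper} and~\ref{Lower} together determine the optimal error.

\begin{corollary}\label{Tight}
Fix $k\geq256$ and $0<\varepsilon\leq1$. For $\sqrt{(\log n)/n}\leq\kappa\leq1$, the least Nash error that $(\varepsilon,1/n)$-jointly private mediators can guarantee over all $(1/n)$-large games with $k$ actions and defect at most $\kappa$ is $\Theta(\kappa)$. In particular, over all $(1/n)$-large games with $k$ actions, it is bounded away from zero.
\end{corollary}

\subsection{Few types}

The number of types in the proof of Theorem~\ref{Lower} is doubly exponential in $n$. With fewer types, there is a way around the defect. We retain the idea of a softmax fixed point relative to a reference, but the reference is now a public set of type profiles that have not yet been ruled out. The equilibrium is computed from the reference alone, so it does not matter how unstable it is. The reports are used only to test the equilibrium and, if it fails, to shrink the reference. The shrinking step is that of the median mechanism of \citet{roth2010}, which \citet{kearns2014} combined with no-regret learning to obtain correlated equilibria. The new step is to solve for a fixed point against the medians.

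\begin{restatable}{theorem}{FewThm}\label{Few}
Let $0<\varepsilon\leq1$, $0<\delta\leq1/e$, and $0<\beta<1$. Every $\gamma$-large game with $2\leq|T|<\infty$ has an $(\varepsilon,\delta)$-jointly private mediator such that for each $t$, with probability at least $1-\beta$ every player has regret
\[O\left(\frac{\gamma\sqrt{n\log|T|\log(1/\delta)}}{\varepsilon}\,\log\frac{nk|T|}{\beta}\right).\]
\end{restatable}

For $\gamma=1/n$ and fixed $k$, take $\delta=\beta=1/n$ and $\varepsilon=\min(1,n^{-1/4}\log^{3/4}|T|)$. By Proposition~\ref{TruthfulProp}, every large game then has an $\eta$-truthful mediator with Nash error at most $\eta$, where $\eta=\widetilde O(n^{-1/4}\log^{3/4}|T|)$. This tends to zero whenever $\log|T|\leq n^{d}$ for a constant $d<1/3$.

Table~\ref{Summary} compares the three results with what is known for correlated equilibria.

\begin{table}[h!]
\caption{Error of $(1,1/n)$-jointly private selection in $(1/n)$-large games with a fixed number $k\geq256$ of actions. The middle column is due to \citealt{kearns2014}.}\label{Summary}
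\begin{center}
\begin{tabular}{lcc}
\hline
Class of games & Correlated equilibrium & Nash equilibrium\\
\hline
any types, defect at most $\kappa\in[\sqrt{(\log n)/n},1]$ & $\widetilde O(n^{-1/2})$ & $\Theta(\kappa)$\\
any types, any defect & $\widetilde O(n^{-1/2})$ & $\Theta(1)$\\
a fixed finite set of types, any defect & $\widetilde O(n^{-1/2})$ & $\widetilde O(n^{-1/2})$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

We have seen that a small influence of each player on each payoff does not by itself allow Nash equilibria to be selected privately. It does so if the game is nearly monotone or if there are not too many types, and with unrestricted types, sampling from a reference-dependent equilibrium achieves the optimal dependence on the defect. Three questions remain. We have not located the point between $\log|T|\approx n^{1/3}$ and $\log|T|=2^{\Theta(n)}$ at which private selection becomes impossible. The mediator of Theorem~\ref{Few} is not computationally efficient. Finally, Theorem~\ref{Lower} concerns mediators that suggest approximate Nash equilibria, so it leaves open whether, with unrestricted types, a truthful mediator can always be built from suggestions that form only a correlated equilibrium.

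\appendix

\section{Appendix: Proofs}\label{Proofs}

\subsection{Proofs for mediators}

\Truthful*

\begin{proof}
Let $g(a_{-i})=\max_bu_i(t_i,b,a_{-i})\in[0,1]$. The expected payoff from reporting $t_i'$ and applying $f$ is at most $\E_{\Med(t')}[g]$. By joint privacy, this is at most $e^\varepsilon\E_{\Med(t)}[g]+\delta\leq\E_{\Med(t)}[g]+2\varepsilon+\delta$. Finally, $\E_{\Med(t)}[g]\leq\E_{\Med(t)}[u_i(t_i,a)]+\alpha$.
\end{proof}

Both of our mediators finish by drawing from softmax lotteries. The next lemma is the usual purification argument for large games \citep{kalai2004,azrieli2013}.

\begin{lemma}\label{purify}
In a $\gamma$-large game, suppose that $p_i(b)\propto\exp(y_i(b)/\tau)$, where $|y_i(b)-v_i(t_i,p)(b)|\leq\zeta$ for all $i$ and $b$. Draw $a_i\sim p_i$ independently. Then $\E[\reg_i(t,a)]\leq2\zeta+\tau\log k+\gamma\sqrt{n\log k}$ for each $i$, and with probability at least $1-\beta$,
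\[\max_i\reg_i(t,a)\leq2\zeta+\tau\log(2nk/\beta)+\gamma\sqrt{2n\log(4nk/\beta)}.\]
\end{lemma}

\begin{proof}
Let $D_{i,b}=u_i(t_i,b,a_{-i})-v_i(t_i,p)(b)$. Then
\[\reg_i(t,a)\leq2\zeta+\big(\max_by_i(b)-y_i(a_i)\big)+\max_bD_{i,b}-D_{i,a_i}.\]
Since $p_i$ maximizes $\langle\cdot,y_i\rangle$ plus $\tau$ times the entropy, the term in parentheses has expectation at most $\tau\log k$. By the form of $p_i$, it exceeds $\tau\log(2nk/\beta)$ with probability at most $\beta/(2n)$.

The bounded differences inequality \citep{mcdiarmid1989} gives $\E[e^{sD_{i,b}}]\leq e^{s^2n\gamma^2/8}$ for all real $s$. Hence $\E[\max_bD_{i,b}]\leq\gamma\sqrt{n\log k}$, and $|D_{i,b}|$ exceeds $\gamma\sqrt{n\log(4nk/\beta)/2}$ with probability at most $\beta/(2nk)$. Moreover, $\E[D_{i,a_i}]=0$, because $a_i$ is independent of $a_{-i}$. Taking expectations gives the first claim, and a union bound gives the second.
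\end{proof}

\subsection{Proof of Theorem~\ref{Upper}}

The \textit{logarithmic mean} of $x,y>0$ is $L(x,y)=(x-y)/(\log x-\log y)$, with $L(x,x)=x$. It satisfies $\min(x,y)\leq L(x,y)\leq(x+y)/2$. For lotteries $\mu,\nu$ with full support, define
\begin{equation}\label{J}
J(\mu,\nu):=\sum_b(\mu(b)-\nu(b))\log\frac{\mu(b)}{\nu(b)}=\sum_b\frac{(\mu(b)-\nu(b))^2}{L(\mu(b),\nu(b))}=\sum_bL(\mu(b),\nu(b))\log^2\frac{\mu(b)}{\nu(b)}.
\end{equation}
Note that $J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)$. The logarithmic means in \eqref{J} sum to at most $1$, so Cauchy's inequality with these weights yields
\begin{equation}\label{cauchy}
\|\mu-\nu\|^2\leq J(\mu,\nu).
\end{equation}

The following is our version of the comparison of fixed points in \citealt{holliday2026}.

\begin{lemma}\label{compare}
In a $\gamma$-large game with defect at most $\kappa<\tau$, let $p$ and $q$ solve \eqref{fixed} for type profiles $t$ and $t'$ that agree outside of $i$. Let $\xi=\gamma\sqrt n/(\tau-\kappa)$. Then
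\[\sum_{j\neq i}J(p_j,q_j)\leq\xi^2\quad\mbox{ and }\quad\max_{j\neq i,\,b\in A}\left|\log\frac{p_j(b)}{q_j(b)}\right|\leq\frac{2\xi}{\sqrt n}+\xi^2.\]
\end{lemma}

\begin{proof}
Let $J=\sum_{j\neq i}J(p_j,q_j)$. By \eqref{cauchy}, $\sum_{j\neq i}\|p_j-q_j\|^2\leq J$ and hence $\sum_{j\neq i}\|p_j-q_j\|\leq\sqrt{nJ}$.

For $j\neq i$, take logarithms in the two instances of \eqref{fixed} and subtract. The reference cancels, so the vector $\tau\log(p_j/q_j)$ differs from $v_j(t_j,p)-v_j(t_j,q)$ by a constant vector. Take the inner product with $p_j-q_j$ and sum over $j\neq i$. Where $\tilde q=(p_i,q_{-i})$, we obtain
\[\tau J=\sum_{j\neq i}\big\langle p_j-q_j,\;v_j(t_j,p)-v_j(t_j,\tilde q)\big\rangle+\sum_{j\neq i}\big\langle p_j-q_j,\;v_j(t_j,\tilde q)-v_j(t_j,q)\big\rangle.\]
Since $p$ and $\tilde q$ agree at $i$, the definition of the defect bounds the first sum by $\kappa J$. Since $\tilde q$ and $q$ differ only at $i$, \eqref{lip} bounds the second by $\gamma\sqrt{nJ}$. Thus, $(\tau-\kappa)J\leq\gamma\sqrt{nJ}$, so $J\leq\xi^2$.

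We now insert this bound into the individual equations. By \eqref{lip}, each entry of $v_j(t_j,p)-v_j(t_j,q)$ has absolute value at most $\frac\gamma2(2+\sqrt n\,\xi)$. So the logarithms of the numerator and of the denominator in \eqref{fixed} each change by at most $\frac{\gamma}{2\tau}(2+\sqrt n\,\xi)$. As $\gamma/\tau\leq\xi/\sqrt n$, the second claim follows.
\end{proof}

\UpperThm*

\begin{proof}
The regret bounds are Lemma~\ref{purify} with $\zeta=0$. For privacy, take $p$, $q$, and $\xi$ as in Lemma~\ref{compare}. Let $\Lambda=\log(1/\delta)$ and $s=2\Lambda/\varepsilon\geq2$, and note that $\xi\leq\varepsilon/(4\sqrt\Lambda)$. Draw $a_j\sim p_j$ independently, and let $\ell_j=\log(p_j(a_j)/q_j(a_j))$ for $j\neq i$. By the second bound in Lemma~\ref{compare},
\[s|\ell_j|\leq\sqrt{\Lambda/n}+\varepsilon/8\leq1.\]
In particular, $q_j\geq e^{-1/2}p_j$, so $L(p_j(b),q_j(b))\geq p_j(b)/2$. The last expression in \eqref{J} then gives $\E[\ell_j^2]\leq2J(p_j,q_j)$. Also $\E[\ell_j]=\mathrm{KL}(p_j\|q_j)\leq J(p_j,q_j)$. Using $e^z\leq1+z+z^2$ for $|z|\leq1$, we get $\E[e^{s\ell_j}]\leq\exp(3s^2J(p_j,q_j))$. By independence, Markov's inequality, and the first bound in Lemma~\ref{compare},
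\[\Pr\Big[\sum_{j\neq i}\ell_j>\varepsilon\Big]\leq\exp(3s^2\xi^2-s\varepsilon)\leq\exp\big(\tfrac34\Lambda-2\Lambda\big)\leq\delta.\]
Outside of this event, $a_{-i}$ is at most $e^\varepsilon$ times as likely under $t$ as under $t'$. Hence $\mathrm{RE}_\tau$ is $(\varepsilon,\delta)$-jointly private.
\end{proof}

\subsection{Proof of Theorem~\ref{Lower}}

There are three steps. First, we associate with a weighted graph a Lipschitz map whose approximate fixed points locate irregular vertices (Lemmas~\ref{nofixed} and~\ref{robust}). Second, we build a large game whose approximate equilibria yield approximate fixed points of the map (Lemma~\ref{equilibria}). Third, we choose the types at random and compare the mediator's output with a reported type and with a fresh one.

\paragraph{The map.}\mbox{}

For $\ell\geq2$, let $G$ be the directed graph with vertex set $W=\mathbb{Z}_{2\ell}\times\{0,1\}^{2\ell}$, with bits numbered $0,\dots,2\ell-1$, that has an edge from $(j,\omega)$ to $(j+1,\omega')$ iff $\omega$ and $\omega'$ agree outside of bit $j$. Each vertex has two incoming and two outgoing edges, leading to four distinct neighbors. The graph is bipartite, with \textit{sides} $W_0$ and $W_1$ given by the parity of $j$. Let $o=(0,0^{2\ell})$.

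Given weights $w$ in $[0,1]$ on the edges of $G$, define the skew-symmetric matrix $M$ by $M(v,u)=w(u\to v)-w(v\to u)$, where non-edges have weight $0$. Let $d(u)$ be the largest weight of an edge at $u$. Call $u$ \textit{regular} if all four of its edges have weight $0$ or $1$ and one of the following holds:
\begin{itemize}
\item $u\neq o$, and no edge at $u$ has weight $1$ (then $u$ is \textit{isolated});
\item $u\neq o$, and exactly one outgoing edge $u\to u^+$ and one incoming edge $u^-\to u$ have weight $1$;
\item $u=o$, and exactly one outgoing edge $u\to u^+$ and no incoming edge has weight $1$.
\end{itemize}
Writing $\one_u$ for the unit vector at $u$, in these cases $M\one_u$ is $0$, $\one_{u^+}-\one_{u^-}$, and $\one_{u^+}$, respectively.

Let $X$ be the set of $x\in[0,11]^W$ with at most one nonzero coordinate on each side. Vertices with nonzero coordinates are \textit{active}. For $z\in\mathbb{R}^W$ and $u\in W_j$, define
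\[\Pi(z)_u=\Big(z_u-\max_{u'\in W_j\setminus\{u\}}(z_{u'})_+\Big)_+.\]
Then $\Pi(z)$ has at most one nonzero coordinate on each side, and $\|\Pi(z)-\Pi(z')\|\leq8\|z-z'\|_\infty$. Let $\fa,\fb,\fc$ be the functions on $[0,\infty)$ that take the following values, are linear between consecutive integers, and are constant on $[5,\infty)$:
\[\begin{array}{c|rrrrrr}
r&0&1&2&3&4&5\\\hline
\fa(r)&-1&0&1&1&-1&-1\\
\fb(r)&-1&-1&-1&1&1&0\\
\fc(r)&1/3&1/3&0&0&0&0
\end{array}\]
We use the following properties, which can be read off from the table.

\begin{fact}\label{abc}
For every $r\geq0$, with the functions evaluated at $r$:
\begin{enumerate}
\item $\fa$ and $\fb$ are not both zero;
\item if $\fa\geq0$, then $r\geq1$;
\item if $\fc>0$, then $\fb=-1$;
\item if $\fb\leq0$, then $\fa r+\fc\neq0$.
\end{enumerate}
For part 4, $\fb\leq0$ implies $r\leq5/2$ or $r\geq5$. In the first case $\fa r+\fc>0$, since $r(r-1)\geq-1/4$, and in the second $\fa r+\fc=-r$.
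\end{fact}

For $x=x_u\one_u+x_v\one_v\in X$ with $u\in W_0$ and $v\in W_1$, evaluate $\fa,\fb,\fc$ at $r=x_u+x_v$, and define $\Phi_w(x)=\Pi(z)$, where
\begin{equation}\label{z}
\begin{aligned}
z={}&(1+\fa)\big(d(u)x_u\one_u+d(v)x_v\one_v\big)+\fb Mx+\fc\one_o\\
&-2\big(1-|M(v,u)|\big)\min(x_u,x_v)(\one_u+\one_v).
\end{aligned}
\end{equation}
If $x_u=0$, this does not depend on the choice of $u$, and similarly for $v$.

The formula uses only the weights of the edges at $u$ and $v$. Number the four edges at each vertex, and let a \textit{slot} be a pair $\sigma\in\{0,1\}\times[4]$. Given $x$ and $\sigma=(j,\iota)$, let $x_\sigma$ be the coordinate of the active vertex in $W_j$, and let $e_\sigma$ be the $\iota$th edge at that vertex. If $W_j$ has no active vertex, then $x_\sigma=0$ and $e_\sigma$ is arbitrary. For $h\in[0,1]^8$, let $\Phi(x,h)$ be the result of using $h_\sigma$ in place of $w(e_\sigma)$ in \eqref{z}. Here $d(u)$ and column $u$ of $M$, including $M(v,u)$, are computed from the slots of $u$, while $d(v)$ and column $v$ are computed from the slots of $v$.

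We have $\Phi(x,h)\in X$, since every coordinate of $z$ is at most $2r+1/3$, and $z\leq0$ when $r\geq5$. Moreover, there is an absolute constant $C_0$ such that $\Phi_w$ and $\Phi(\cdot,h)$ are $C_0$-Lipschitz on $X$ and
\begin{equation}\label{hlip}
\|\Phi(x,h)-\Phi(x,h')\|\leq C_0\sum_\sigma x_\sigma|h_\sigma-h'_\sigma|.
\end{equation}
Indeed, for fixed $u$ and $v$, \eqref{z} has boundedly many terms, each Lipschitz on the square $[0,11]^2$ of values of $(x_u,x_v)$, and any two points of $X$ are joined by an $\ell_1$-geodesic passing through at most three such squares. For \eqref{hlip}, each occurrence of $h_\sigma$ is multiplied by a factor of size $O(x_\sigma)$.

\begin{lemma}\label{nofixed}
If every active vertex of $x\in X$ is regular, then $\Phi_w(x)\neq x$.
\end{lemma}

\begin{proof}
Suppose $x=\Pi(z)$. Then $z_u\geq x_u$ for each active $u$. If $x=0$, then $\Pi(z)=\one_o/3$, so some vertex is active. An isolated active vertex $u$ would have $z_u\leq0$, so $d(u)=1$ for each active $u$. In the following cases, $u$ may be on either side.

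Case 1: $o$ is the only active vertex. Then $z=((1+\fa)r+\fc)\one_o+\fb r\one_{o^+}$. Hence $\fb\leq0$ and $\fa r+\fc=0$, contradicting Fact~\ref{abc}.4.

Case 2: some $u\neq o$ is the only active vertex. From $z_u\geq x_u$ we get $\fa\geq0$, so $r\geq1$. If $\fb\neq0$, then one of $u^+$ and $u^-$ has $z$-coordinate at least $|\fb|r$, while every other vertex on its side has $z$-coordinate at most $\fc$. As $\fc<|\fb|r$ by Fact~\ref{abc}.3, that vertex is active in $\Pi(z)$, a contradiction. If $\fb=0$, then $\fc=0$ and $\fa>0$, so $\Pi(z)=(1+\fa)x\neq x$.

Case 3: there are two active vertices, joined by an edge $u\to v$ of weight $1$. Then $v\neq o$, and
\[z=\big((1+\fa)x_u-\fb x_v\big)\one_u+\big((1+\fa)x_v+\fb x_u\big)\one_v+\fb x_v\one_{v^+}-\fb x_u\one_{u^-}+\fc\one_o,\]
where the term for $u^-$ is omitted if $u=o$. Suppose $\fb\geq0$, so $\fc=0$. No other vertex on the side of $v$ has a positive $z$-coordinate, so $z_v=x_v$, i.e., $\fa x_v+\fb x_u=0$. But $z_u\geq x_u$ gives $\fa x_u\geq\fb x_v\geq0$. Hence $\fa=\fb=0$, contradicting Fact~\ref{abc}.1. Suppose instead $\fb<0$. From $z_v\geq x_v$ we get $\fa x_v\geq|\fb|x_u$, so $\fa>0$ and $r\geq1$. Every other vertex on the side of $u$ has $z$-coordinate at most $\fc$, so $x_u\geq z_u-\fc$, which gives $\fa x_u+|\fb|x_v\leq\fc$. Thus $\fc>0$ and $\fb=-1$. But then $x_v\geq\fa x_v\geq x_u$, so $\fc\geq x_v\geq r/2\geq1/2$, a contradiction.

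Case 4: there are two active vertices $u,v$ with $M(v,u)=0$. Say $x_u\leq x_v$. Then $z_u$ is $(\fa-1)x_u\leq0$, plus $\fc$ if $u=o$. Since $z_u>0$, we must have $u=o$ and $z_u\leq\fc$, so $\fc>0$ and $\fb=-1$. From $z_v=(1+\fa)x_v-2x_u\geq x_v$ we get $\fa>0$, so $x_v\geq r/2\geq1/2$. Now $v^-$ is on the side of $u$, differs from $u$, and has $z_{v^-}=x_v>\fc\geq z_u$. Hence $u$ is not active in $\Pi(z)$, a contradiction.
\end{proof}

\begin{lemma}\label{robust}
There are absolute constants $c_0,c_1\in(0,1)$ such that for all $\ell$, $w$, and $x\in X$, if $\|\Phi_w(x)-x\|\leq c_0$, then $x_u\geq c_1$ for some vertex $u$ that is not regular.
\end{lemma}

\begin{proof}
Consider the points of $X$ supported on a given set of regular vertices, at most one from each side. They form a point, a closed segment, or a closed square, on which $\|\Phi_w(x)-x\|$ is continuous and, by Lemma~\ref{nofixed}, positive. As a function of $(x_u,x_v)$, it is determined by which of $u,u^+,u^-,v,v^+,v^-,o$ exist and which of them coincide. There are only finitely many such patterns, regardless of $\ell$ and $w$. So there is an absolute $c_0\in(0,1)$ such that $\|\Phi_w(x)-x\|\geq2c_0$ whenever all active vertices of $x$ are regular.

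Let $c_1=c_0/(2C_0+2)$. Suppose $\|\Phi_w(x)-x\|\leq c_0$ and every irregular vertex has coordinate less than $c_1$. Setting those coordinates to zero gives an $x'$ with $\|x-x'\|<2c_1$. Then $\|\Phi_w(x')-x'\|<c_0+2c_1(C_0+1)=2c_0$, a contradiction.
\end{proof}

\paragraph{The game.}\mbox{}

Fix the absolute constants $K=\lceil1056/c_0\rceil$, $c_2=c_1/320$, and $\nu=c_2/1000$. Given a large $n$, let $m=\lfloor n/(2K+1)\rfloor$ and $\ell=\lceil3m/40\rceil$. Since $(3/40)\log4<1/8$, we have $|W|=2\ell4^\ell\leq e^{m/8}$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{-1,1\}^m$, so we can greedily choose codewords $\chi_u\in\{-1,1\}^m$ for $u\in W$, any two of which differ in at least $m/4$ positions.

For $x\in X$, let $\mathrm{enc}(x)\in[-1,1]^{\{0,1\}\times[m]}$ have entries $\mathrm{enc}(x)_{j,l}=\frac1{11}\sum_{u\in W_j}x_u\chi_u(l)$. Conversely, for $y\in[-1,1]^{\{0,1\}\times[m]}$ and $u\in W_j$, let
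\[\mathrm{dec}(y)_u=11\Big(\min_{u'\in W_j\setminus\{u\}}\;\operatorname*{avg}_{l\,:\,\chi_u(l)\neq\chi_{u'}(l)}y_{j,l}\,\chi_u(l)\Big)_+.\]
The averages for $(u,u')$ and $(u',u)$ are negatives of each other, so $\mathrm{dec}(y)\in X$. Clearly $\mathrm{dec}(\mathrm{enc}(x))=x$. Each average is over at least $m/4$ positions, and two points of $X$ differ in at most two coordinates on each side, so
\begin{equation}\label{declip}
\|\mathrm{dec}(y)-\mathrm{dec}(y')\|\leq\frac{88}{m}\|y-y'\|.
\end{equation}

The actions are the strings of eight bits, indexed by slots, and the types are the sets of edges of $G$. There are $m$ \textit{sensors} and $2Km$ \textit{workers}, the latter indexed by $(j,l,g)\in\{0,1\}\times[m]\times[K]$. Any remaining players have payoff zero. Only the first bit of a worker's action matters, and we read it as a sign $a_{j,l,g}\in\{-1,1\}$. An action profile $a$ determines the following quantities, where $\hat\varphi_\sigma$ is the fraction of sensors whose bit $\sigma$ is $1$:
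\[y_{j,l}=\frac1K\sum_ga_{j,l,g},\qquad x=\mathrm{dec}(y),\qquad h_\sigma=\min(1,\hat\varphi_\sigma/\nu),\qquad Y=\mathrm{enc}(\Phi(x,h)).\]
We postpone scaling the payoffs into $[0,1]$. Whatever her type, worker $(j,l,g)$ receives
\[a_{j,l,g}\,(Y_{j,l}-\vartheta_g),\quad\mbox{ where }\vartheta_g=-1+(2g-1)/K.\]
Sensor $i$ of type $E$ receives $B(E,a)+\nu\sum_\sigma x_\sigma I_\sigma$, where $I_\sigma$ is $1$ if her bit $\sigma$ equals $\one_{\{e_\sigma\in E\}}$ and is $0$ otherwise, and
\[B(E,a)=\sum_\sigma x_\sigma\one_{\{e_\sigma\in E\}}\Big(1-\frac{\hat\varphi_\sigma}{2\nu}\Big)_+\in[0,88].\]
A change of one action moves $x$, $\hat\varphi$, and each entry of $Y$ by $O(1/n)$. The quantities $x_\sigma$ and $x_\sigma\one_{\{e_\sigma\in E\}}$ are linear in $x$ with coefficients in $\{0,1\}$, so they and $B(E,a)$ also move by $O(1/n)$. Hence there is an absolute constant $C$ such that all payoffs lie in $[-C,C]$ and the game is $(C/n)$-large.

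Given the sensors' types $E_1,\dots,E_m$, let $\varphi(e)$ be the fraction of them that contain the edge $e$, and let $w(e)=\min(1,\varphi(e)/\nu)$. We measure the mistakes of the workers and of the sensors at $a$ by
\[Z=\operatorname*{avg}_{j,l,g}\;2\big(-a_{j,l,g}(Y_{j,l}-\vartheta_g)\big)_+\quad\mbox{ and }\quad\Xi=\sum_\sigma x_\sigma|\hat\varphi_\sigma-\varphi(e_\sigma)|.\]

\begin{lemma}\label{equilibria}
At every action profile, $Z$ is at most the workers' average regret plus $O(1/n)$, and $\nu\Xi$ is at most the sensors' average regret plus $O(1/n)$. Moreover,
\[\|\Phi_w(x)-x\|\leq\frac{c_0}{2}+176KZ+\frac{C_0}{\nu}\Xi.\]
\end{lemma}

\begin{proof}
A worker whose sign disagrees with that of $Y_{j,l}-\vartheta_g$ gains $2|Y_{j,l}-\vartheta_g|-O(1/n)$ by switching. This proves the first claim. A sensor's action does not affect $x$, so by correcting all of her bits she gains at least $\nu\sum_\sigma x_\sigma(1-I_\sigma)-O(1/n)$. The fraction of sensors with $I_\sigma=0$ is at least $|\hat\varphi_\sigma-\varphi(e_\sigma)|$, which proves the second claim.

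Now fix $(j,l)$. If each worker $(j,l,g)$ played the sign of $Y_{j,l}-\vartheta_g$, then $y_{j,l}$ would be within $1/K$ of $Y_{j,l}$. Each worker who does otherwise moves $y_{j,l}$ by $2/K$. At most one $g$ has $|Y_{j,l}-\vartheta_g|<1/K$, and for any other $g$, a wrong sign makes the corresponding term of $Z$ at least $2/K$. Hence the average of $|y_{j,l}-Y_{j,l}|$ over the $2m$ pairs $(j,l)$ is at most $3/K+KZ$. Since $\mathrm{dec}(Y)=\Phi(x,h)$, \eqref{declip} gives
\[\|\Phi(x,h)-x\|\leq176(3/K+KZ)\leq c_0/2+176KZ.\]
Finally, $|h_\sigma-w(e_\sigma)|\leq|\hat\varphi_\sigma-\varphi(e_\sigma)|/\nu$, so $\|\Phi_w(x)-\Phi(x,h)\|\leq C_0\Xi/\nu$ by \eqref{hlip}.
\end{proof}

\paragraph{The random types.}\mbox{}

A \textit{name} is a string in $\{0,1\}^\ell$. The \textit{wire} from a name $\lambda$ to a name $\mu$ is the unique path of length $2\ell$ in $G$ from $(0,\lambda\lambda)$ to $(0,\mu\mu)$. Its vertices in layers $1,\dots,\ell$ have second half $\lambda$, and its vertices in layers $\ell,\dots,2\ell-1$ have first half $\mu$. So two wires with different origins and different destinations have no interior vertex in common.

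List all of the names in a uniformly random order beginning with $0^\ell$. The $2^\ell-1$ wires between consecutive names form a simple path $P$ that starts at $o$. Given $P$, draw $E_1,\dots,E_m$ and one further set $E'$ independently, each by including every wire of $P$ (that is, all of its edges) independently with probability $1/40$. Give sensor $i$ the type $E_i$ and all other players the type $\varnothing$. Call this type profile $t$.

\begin{lemma}\label{hidden}
For any mediator, the probability that the last vertex of $P$ is active at $a\sim\Med(t)$ is $o(1)$ as $n\to\infty$, uniformly in $\Med$.
\end{lemma}

\begin{proof}
Let $U$ be the number of wires of $P$ that belong to none of $E_1,\dots,E_m$. It is binomial with mean $(2^\ell-1)(39/40)^m$, which tends to infinity because $2^{3/40}>40/39$. The profile $t$ determines the other wires, which divide the names into $U+1$ chains, one of them beginning with $0^\ell$. The lists consistent with $t$ are exactly those obtained by placing the remaining $U$ chains after that one in some order, and each of these lists gives $t$ the same probability. Thus, given $t$ with $U\geq1$, the last name is uniformly distributed over $U$ possibilities, independently of $a$. Since at most two vertices are active, the probability in question is at most $\E[\min(1,2/U)]=o(1)$.
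\end{proof}

\LowerThm*

\begin{proof}
We first treat the unscaled game. Suppose $\Med$ has Nash error at most $c_3$, where $c_3>0$ is a sufficiently small absolute constant, and let $n$ be sufficiently large. Draw $P$, $t$, and $E'$ as above, and draw $a\sim\Med(t)$. By Lemma~\ref{equilibria}, $\E[Z]$ and $\nu\E[\Xi]$ are at most $c_3+O(1/n)$. Hence $\E[\Xi]\leq\nu$. By Markov's inequality and Lemmas~\ref{equilibria} and~\ref{hidden}, with probability at least $1/2$ all of the following hold:
\begin{equation}\label{good}
\|\Phi_w(x)-x\|\leq c_0,\qquad\Xi\leq c_1\nu/2,\qquad\mbox{the last vertex of $P$ is not active.}
\end{equation}

Suppose \eqref{good} holds. By Lemma~\ref{robust}, some irregular vertex has coordinate at least $c_1$. Edges outside of $P$ have weight $0$. So vertices outside of $P$ are regular, and a vertex of $P$ other than the last is regular if its edges in $P$ all have $\varphi\geq\nu$. Therefore there is a slot $\sigma$ such that $x_\sigma\geq c_1$, $e_\sigma$ belongs to $P$, and $\varphi(e_\sigma)<\nu$. The bound on $\Xi$ then gives $\hat\varphi_\sigma\leq3\nu/2$. Given $P$, the set $E'$ is independent of $(t,a)$ and contains $e_\sigma$ with probability $1/40$. Thus,
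\[\E[B(E',a)]\geq\frac12\cdot c_1\cdot\frac1{40}\cdot\frac14=c_2.\]
For a sensor $i$, let $a^{(i)}$ be the mediator's output when $i$ reports $E'$ instead of $E_i$. Exchanging $E_i$ and $E'$ does not change the joint distribution of the sets, so $(E_i,a^{(i)})$ is distributed as $(E',a)$. Hence for every sensor $i$,
\begin{equation}\label{fresh}
\E[B(E_i,a^{(i)})]\geq c_2=1000\nu.
\end{equation}

On the other hand, since $s(1-s/(2\nu))_+\leq\nu/2$ for $s\geq0$, at every action profile we have
\[\frac1m\sum_{i=1}^mB(E_i,a)=\sum_\sigma x_\sigma\varphi(e_\sigma)\Big(1-\frac{\hat\varphi_\sigma}{2\nu}\Big)_+\leq44\nu+\Xi.\]
Thus, there is a sensor $i$ such that
\begin{equation}\label{reported}
\E[B(E_i,a)]\leq45\nu.
\end{equation}

Suppose $\Med$ were $(1,\nu)$-jointly private. Replacing the action of $i$ by a fixed action changes $B$ by $O(1/n)$ and makes it a function of $E_i$ and the other players' actions, with values in $[0,88]$. Applying privacy for each value of $(t,E')$ and averaging, we would get
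\[\E[B(E_i,a^{(i)})]\leq e\cdot45\nu+88\nu+O(1/n),\]
contradicting \eqref{fresh}. As for truthfulness, the second term in a sensor's payoff lies in $[0,88\nu]$. So by \eqref{fresh} and \eqref{reported}, sensor $i$ gains at least $(1000-45-88)\nu>\nu$ on average by reporting $E'$ and following the suggestion. Some value of $(t,E')$ achieves the average, so $\Med$ is not $\nu$-truthful.

Finally, replace each payoff $u$ by $\frac12+\frac{\kappa}{2C}u$. Since $\kappa\leq1$, the new payoffs lie in $[0,1]$. The new game is $(\kappa/2n)$-large, so it is $\gamma$-large and has defect at most $\kappa$. Regrets and gains from misreporting are multiplied by $\kappa/(2C)$, and privacy is unaffected. The theorem follows with $c=\min(\nu,\nu/(2C),c_3/(2C))$.
\end{proof}

\subsection{Proof of Theorem~\ref{Few}}

A \textit{forecast} is a point $y=(y_i(\theta,b))\in[0,1]^{[n]\times T\times A}$. Given a forecast $y$ and a type profile $s$, let $p^y(s)\in\Delta(A)^n$ be defined by $p^y_i(s)(b)\propto\exp(y_i(s_i,b)/\gamma)$. By the \textit{median} of $N$ numbers we mean the $\lceil N/2\rceil$th smallest. It is continuous in the numbers, and at most half of them lie strictly on either given side of it.

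\begin{lemma}\label{forecast}
For every nonempty $S\subseteq T^n$, there is a forecast $y$ such that for all $i$, $\theta$, and $b$,
\[y_i(\theta,b)=\operatorname*{median}_{s\in S}\;v_i(\theta,p^y(s))(b).\]
\end{lemma}

\begin{proof}
The right side defines a continuous map from the cube of forecasts to itself, so Brouwer's theorem applies.
\end{proof}

Fix one such forecast $y^S$ for each $S$. We also use the following composition theorem.

\begin{fact}[\citealt{dwork2010}]\label{composition}
Suppose an algorithm runs for $R$ rounds and, given the earlier outcomes, changing one player's type changes the probability of each outcome of a round by a factor of at most $e^{\varepsilon_0}$. Then the sequence of outcomes is $(\varepsilon',\delta)$-differentially private, where $\varepsilon'=\varepsilon_0\sqrt{2R\log(1/\delta)}+R\varepsilon_0(e^{\varepsilon_0}-1)$.
\end{fact}

\FewThm*

\begin{proof}
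A \textit{test} is a tuple $(i,\theta,b,\pm)$, so there are $N=2n|T|k$ tests. For a set $S$ and a test $q=(i,\theta,b,\pm)$, define
\[F^S_q(s)=\pm\big(v_i(\theta,p^{y^S}(s))(b)-y_i^S(\theta,b)\big).\]
By Lemma~\ref{forecast}, $F^S_q(s)>0$ for at most half of the $s\in S$. Changing one coordinate of $s$ changes only one lottery in $p^{y^S}(s)$, so by \eqref{lip} it changes $F_q^S(s)$ by at most $\gamma$. Let
\[R=\lfloor n\log_2|T|\rfloor+1,\qquad\lambda=\frac{\varepsilon}{6\gamma\sqrt{R\log(1/\delta)}},\qquad\alpha=\frac1\lambda\log\frac{2R(N+1)}{\beta}.\]

Given $t$, the mediator starts with the reference $S=T^n$ and runs at most $R$ rounds. In each round, it draws either the outcome \textit{stop}, with weight $1$, or a test $q$, with weight $\exp(\lambda(F_q^S(t)-\alpha))$. On \textit{stop}, it sets $y=y^S$ and ends the rounds. On $q$, it replaces $S$ by $\{s\in S\mid F^S_q(s)>0\}$. If $S$ becomes empty or the rounds run out, it sets $y=0$. It then draws the suggestions $a_i\sim p_i^y(t)$ independently.

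For privacy, note that $S$ is determined by the earlier outcomes. So changing one type changes each weight by a factor of at most $e^{\lambda\gamma}$, and Fact~\ref{composition} applies with $\varepsilon_0=2\lambda\gamma\leq1/3$. It gives $\varepsilon'\leq\sqrt2\,\varepsilon/3+2\varepsilon^2/9\leq\varepsilon$. Thus, $y$ is $(\varepsilon,\delta)$-differentially private. The suggestions $a_{-i}$ depend only on $y$, $t_{-i}$, and independent randomness, so the mediator is $(\varepsilon,\delta)$-jointly private; this last step is the billboard argument of \citet{hsu2014}.

For accuracy, say that a round \textit{errs} if it draws a test with $F^S_q(t)\leq0$, or if it stops although $F_q^S(t)>2\alpha$ for some test. Comparing weights, a round errs with probability at most $(N+1)e^{-\lambda\alpha}$. So with probability at least $1-\beta/2$, no round errs. In that case $t$ stays in $S$, while each test that is drawn at least halves $|S|$. Hence at most $n\log_2|T|<R$ tests are drawn, and the mediator reaches \textit{stop}. At that point, the tests with $\theta=t_i$ show that
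\[|y_i(t_i,b)-v_i(t_i,p^y(t))(b)|\leq2\alpha\quad\mbox{ for all $i$ and $b$}.\]
Apply Lemma~\ref{purify} with $\zeta=2\alpha$, $\tau=\gamma$, and $\beta/2$ in place of $\beta$. With overall probability at least $1-\beta$, every player has regret at most
\[4\alpha+\gamma\log(4nk/\beta)+\gamma\sqrt{2n\log(8nk/\beta)},\]
which is within the stated bound.
\end{proof}

\end{document}
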